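# On the limits of false discovery rate thresholding for weighted classification under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of $m$ observations from a sparse mixture with a known $\zeta$-Subbotin null density, when a missed signal costs $\lambda_m\ge1$ times as much as a false alarm. The proportion of signals is $m^{-\beta}$, and both $\beta$ and the power of the Bayes rule range over nondegenerate compact subintervals of $(0,1)$. The weight $\lambda_m$ is polynomially smaller than $m^\beta$. Neuvial and Roquain proved that false discovery rate (FDR) thresholding is asymptotically optimal for certain subpolynomial weights. We determine how far the weight can grow.

Let $s_m$ be the smallest expected number of signals. In location models with $\zeta>1$, FDR thresholding is optimal at some deterministic level if and only if $\log_+(\lambda_m/s_m)=o((\log m)^{1-1/\zeta})$. If the shifts have an arbitrary unknown distribution on $(0,\infty)$ and $\zeta$ is not an even integer, an optimal rule of any kind exists if and only if $\log_+(\lambda_m/s_m)=o((\log m)^{1-1/\zeta^2})$. No rule then tolerates a larger power of $m$ than FDR thresholding does. This conclusion fails for even $\zeta$ and for equal shifts, where we identify the critical power of $m$. It also fails for scale models, where no further restriction on the weight is needed. One thresholding rule attains all these limits.

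## 1. Introduction

### 1.1. Background

In a screening experiment, a false alarm costs a follow-up measurement, while a missed signal is lost. The two errors then deserve very different weights. A large weight moves the Bayes threshold into a region where nearly all observations are noise, and it is unclear whether the data can still locate it.

Bogdan et al. [3] showed that the Benjamini–Hochberg procedure [2] asymptotically attains the Bayes risk in a sparse Gaussian scale mixture. Neuvial and Roquain [15] extended this to Subbotin location and scale models and obtained rates. Their optimality statement for the weighted risk (Section 6.2 of [15]) concerns subpolynomial weights and levels bounded away from one. Related work treats general effect distributions [9], step-down procedures [10], sharp minimax risks with unequal signals [1], and the regret at a fixed weight [19].

For polynomial weights, the closest results concern the estimation of the proportion $m^{-\beta}$ of signals with a common shift $(\zeta\rho\log m)^{1/\zeta}$. The estimator of Meinshausen and Rice [14] is consistent when $\rho>2\beta-1$. For Gaussian noise, Cai, Jin and Low [5] improved this to the detection boundary of Ingster [12] and Donoho and Jin [8]. See also [6] for sparsity testing with unequal Gaussian means and [13] for false negative control with weak signals. We are not aware of earlier results on the largest weight compatible with adaptation to sparsity.

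### 1.2. Initial setting

Let $(X_i,H_i)\in\mathbb R\times\{0,1\}$, $1\le i\le m$, be i.i.d. with $\mathbb P(H_i=1)=\varepsilon$. Only the $X_i$ are observed. Given $H_i=0$, the density of $X_i$ is
$$d(x)=L_\zeta^{-1}e^{-|x|^\zeta/\zeta},$$
with known $\zeta$ and upper-tail function $\overline D$. Given $H_i=1$, it is one of the following:

- *location* ($\zeta>1$): $g(x)=\int d(x-\theta)\,dQ(\theta)$, for a probability $Q$ on $(0,\infty)$;
- *scale* ($\zeta\ge1$): $g(x)=\int \sigma^{-1}d(x/\sigma)\,dQ(\sigma)$, for a probability $Q$ on $(1,\infty)$.

Both $\varepsilon$ and $Q$ are unknown and may depend on $m$. The models of [15] have *equal effects*, meaning that $Q$ is a point mass.

A rule is a measurable map $\hat h:\mathbb R\to\{0,1\}$ built from the sample. Its loss at $(X,H)$ is
$$\mathbf 1\{H=0,\hat h(X)=1\}+\lambda_m\mathbf 1\{H=1,\hat h(X)=0\},$$
where $\lambda_m$ is known. The risk $R_m(\hat h)$ is the expected loss, either averaged over the sample (transductive risk) or taken at a new independent point (inductive risk). All our results hold for both. We write $R_m^B$ for the risk of the Bayes rule and $C=C(\varepsilon,Q)$ for its power.

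Fix $0<\beta_-<\beta_+<1$ and $0<C_-<C_+<1$, and let
$$\Theta_m=\{(\varepsilon,Q):\ m^{-\beta_+}\le\varepsilon\le m^{-\beta_-},\ C_-\le C\le C_+\}.$$
Let $\Theta_m^=$ be the subclass with equal effects. Throughout, we assume that for some $c_0>0$,
$$1\le\lambda_m\le m^{\beta_--c_0}.\tag{W}$$
Thus $\lambda_m\varepsilon\le m^{-c_0}$, and the problem remains sparse after weighting. We put
$$s_m=m^{1-\beta_+},\qquad \Delta_m=\log_+\frac{\lambda_m}{s_m},\qquad r_m=\begin{cases}(\log m)^{1-1/\zeta}&\text{(location)},\\ \log m&\text{(scale)}.\end{cases}$$

### 1.3. Thresholding procedures

The $p$-values are $p_i=\overline D(X_i)$ in the location model and $p_i=2\overline D(|X_i|)$ in the scale model. Let $F$ be their c.d.f. under label 1, let $G(t)=(1-\varepsilon)t+\varepsilon F(t)$ be their marginal c.d.f., and let $\widehat G$ be their empirical c.d.f. A threshold $\hat t$ gives label 1 to the $p$-values not exceeding it. As in [15], the FDR threshold at level $\alpha$ is
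$$\hat t^{\rm FDR}(\alpha)=\max\{t\in[0,1]:\widehat G(t)\ge t/\alpha\}\vee(\alpha/m).$$

Our second procedure uses a lower confidence bound for $\varepsilon$.

**Algorithm 1.1.** Let $v_m=(\log m)/\sqrt m$.

1. Call a pair $(\tilde\varepsilon,\tilde Q)$, with $\tilde\varepsilon\in[0,1]$ and $\tilde Q$ any effect distribution, *feasible* if its marginal c.d.f. $\tilde G$ satisfies $\sup_t|\widehat G(t)^{1/2}-\tilde G(t)^{1/2}|<v_m$.
2. Let $\hat\varepsilon$ be the infimum of $\tilde\varepsilon$ over feasible pairs, and $\hat\varepsilon=0$ if there is none.
3. Use the threshold $\hat t^{\rm LB}=(\lambda_m\hat\varepsilon/r_m)\wedge1$.

The infimum can be restricted to a countable dense family, so $\hat\varepsilon$ is measurable. The algorithm does not use $\beta_\pm$ or $C_\pm$. Minimizing a functional over a confidence band is a classical idea [7], which was applied to the proportion of signals in [14, 5, 4].

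### 1.4. Aim and scope of the paper

Let $\mathcal E_m(\hat h)=(R_m(\hat h)-R_m^B)/R_m^B$ be the relative excess risk. A rule is *asymptotically optimal* on a class $\Theta$ if $\sup_\Theta\mathcal E_m\to0$. We ask for which weights the quantities
$$\mathcal E_m^{\rm FDR}(\Theta)=\inf_{\alpha\in(0,1)}\sup_\Theta\mathcal E_m(\hat t^{\rm FDR}(\alpha)),\qquad \mathcal E_m^\star(\Theta)=\inf_{\hat h}\sup_\Theta\mathcal E_m(\hat h)$$
tend to zero. The second infimum is over all rules. For comparison, the rule $\hat h\equiv0$ has $\sup_{\Theta_m}\mathcal E_m\le C_+/(1-C_+)$.

### 1.5. Overview of the paper

Section 2 describes the Bayes rule and the confidence band. Section 3 shows that FDR thresholding can be made optimal exactly when $\Delta_m=o(r_m)$. For $\lambda_m=m^\ell$, this means $\ell\le1-\beta_+$. Section 4 gives the limits for arbitrary rules, summarized below with functions $a_*$ and $\rho_*$ defined there.

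| Model | Limit for the best rule |
|---|---|
| Location, arbitrary $Q$, $\zeta$ not an even integer | $\Delta_m=o((\log m)^{1-1/\zeta^2})$, so critical exponent $1-\beta_+$ |
| Location, arbitrary $Q$, $\zeta$ an even integer | critical exponent $\inf_\beta\{\beta-a_*(\beta)^\zeta\}$ |
| Location, equal effects | critical exponent $\min_\beta\{\beta-\rho_*(\beta)\}$ |
| Scale, arbitrary $Q$ | every weight satisfying (W) |

Section 5 is a discussion, and the theorems are proved in Section 6.

## 2. General setting

From now on we usually drop the index $m$. The letters $K$ and $c$ denote positive constants, independent of $m$, which may change from line to line. Inequalities are meant for large $m$, and every argument also applies along a subsequence.

### 2.1. The Bayes threshold

Let $b=(\zeta\log m)^{1/\zeta}$. We use the standard tail bounds
$$\overline D(x)\le\tfrac12e^{-x^\zeta/\zeta},\qquad x^{\zeta-1}\le \frac{d(x)}{\overline D(x)}\le K(1+x^{\zeta-1}),\qquad x>0.\tag{1}$$
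They give $\overline D(b\xi)=m^{-\xi^\zeta+o(1)}$ for fixed $\xi>0$.

The density $f=F'$ is a mixture of monotone likelihood ratios. It is continuous and decreasing, with $f(0^+)=\infty$ and $f(1^-)<1$. Hence the Bayes threshold $t^B$ solves $f(t^B)=(1-\varepsilon)/(\lambda\varepsilon)$, and $C=F(t^B)$. The next lemma shows that $t^B$ can be replaced by
$$t_0=\lambda\varepsilon/r,$$
which does not depend on $Q$.

**Lemma 2.1.** *The following hold uniformly over $\varepsilon\in[m^{-\beta_+},m^{-\beta_-}]$ and all $Q$.*

*(i) $F(t')-F(t)\le K\log(t'/t)/r$ for $0<t\le t'\le2\lambda\varepsilon$.*

*(ii) $C=F(t_0)+O(1/r)$ and $R^B=\lambda\varepsilon\{1-C+O(1/r)\}$.*

*(iii) Suppose that $(\varepsilon,Q)\in\Theta_m$, that $\omega\ge0$, and that $e^{-\omega}t_0\le\hat t\le4t_0$ with probability at least $1-m^{-2}$. Then $\mathcal E_m(\hat t)\le K(1+\omega)/r$.*

*Proof.* A $p$-value $t\le2\lambda\varepsilon$ corresponds to a statistic $x\ge cb$. By (1), $tf(t)\le2x^{1-\zeta}g(x)$. In the location model $g\le d(0)$, and in the scale model $xg(x)\le\sup_y y\,d(y)$. Thus $tf(t)\le K/r$, which gives (i).

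Since $t^Bf(t^B)\le F(t^B)\le1$, we have $t^B\le2\lambda\varepsilon$. The bound on $tf(t)$ then gives $t^B\le Kt_0$. If $t^B\ge t_0$, (i) yields $C-F(t_0)\le K/r$. Otherwise $F(t_0)-C\le t_0f(t^B)\le1/r$. This proves (ii).

In (iii), both risks are at most $4t_0+\lambda\varepsilon\{1-F(e^{-\omega}t_0)\}+\lambda m^{-2}$. Now apply (i) and (ii). ∎

### 2.2. The confidence band

**Lemma 2.2.** *The event $\Omega=\{\sup_t|\widehat G(t)^{1/2}-G(t)^{1/2}|<v\}$ has probability at least $1-m^{-2}$.*

*Proof.* The Kullback–Leibler divergence dominates the squared Hellinger distance. Chernoff's bound therefore gives $\mathbb P(|\widehat G(t)^{1/2}-G(t)^{1/2}|\ge y)\le2e^{-my^2}$ for each $t$. Apply this at the points where $G(t)=j/m$. Between two such points, $G^{1/2}$ varies by at most $m^{-1/2}$. By monotonicity, $\mathbb P(\Omega^c)\le2(m+1)e^{-(\log m-1)^2}$. ∎

Call $(\tilde\varepsilon,\tilde Q)$ a *competitor* of $(\varepsilon,Q)$ if $\tilde\varepsilon\le\varepsilon$ and $\sup|G^{1/2}-\tilde G^{1/2}|\le2v$. For a competitor, set
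$$J(t)=\frac{G(t)-\tilde G(t)}{\varepsilon}=F(t)-t-\frac{\tilde\varepsilon}{\varepsilon}\{\tilde F(t)-t\}.$$
Both $G(t)$ and $\tilde G(t)$ are at most $t+\varepsilon$, so
$$|J(t)|\le\frac{4v\sqrt{t+\varepsilon}}{\varepsilon},\qquad \frac{\tilde\varepsilon}{\varepsilon}\ge F(t)-t-|J(t)|.\tag{2}$$
On $\Omega$, the true pair is feasible, and every feasible pair with $\tilde\varepsilon\le\varepsilon$ is a competitor. The analysis of Algorithm 1.1 is therefore deterministic.

**Corollary 2.3.** *If every competitor of $(\varepsilon,Q)\in\Theta_m$ satisfies $\tilde\varepsilon\ge e^{-\omega}\varepsilon$, then $\mathcal E_m(\hat t^{\rm LB})\le K(1+\omega)/r$.*

## 3. Results for FDR thresholding

**Theorem 3.1.** *Consider the location or the scale model under (W), and let $\Theta$ be $\Theta_m$ or $\Theta_m^=$.*

*(i) Assume $\Delta=o(r)$. Let $q=\max\{r/\lambda,(\log m)^3/s\}$ and $\alpha=1/(1+q)$. Then*
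$$\sup_\Theta\mathcal E_m(\hat t^{\rm FDR}(\alpha))\le K\,\frac{1+\log(q\lambda/r)}{r}\longrightarrow0 .$$

*(ii) If $\Delta/\log\log m\to\infty$, then $\mathcal E_m^{\rm FDR}(\Theta)\ge c\min\{1,\Delta/r\}$.*

*In particular, $\mathcal E_m^{\rm FDR}(\Theta)\to0$ if and only if $\Delta=o(r)$.*

Theorem 3.1 is proved in Section 6.2. It calls for two comments.

First, when $\lambda\le s/(\log m)^3$, we have $q=r/\lambda$ and the rate is $1/r$. These are the tuning and the rate of [15]. They thus remain valid for polynomial weights, for which $\alpha\to1$, and for unequal effects.

Second, the obstruction in (ii) comes from the nulls. When $\alpha$ is close to one, they alone produce a number of rejections of order $q^{-2}$. The sparsest model then forces a level that is too low for the denser ones.

## 4. Results for arbitrary rules in location and scale models

### 4.1. Location models with a shape that is not an even integer

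The following is our main result. Note that $r^{1+1/\zeta}=(\log m)^{1-1/\zeta^2}$.

**Theorem 4.1.** *Consider the location model under (W).*

*(i) For every $\zeta>1$, if $\Delta=o(r^{1+1/\zeta})$, then*
$$\sup_{\Theta_m}\mathcal E_m(\hat t^{\rm LB})\le K\,\frac{1+(\Delta/r)^\zeta}{r}.$$

*(ii) Suppose that $\zeta$ is not an even integer. If $\Delta\ge r\log\log m$, then*
$$\mathcal E_m^\star(\Theta_m)\ge c\min\Big\{1,\frac{(\Delta/r)^\zeta}{r}\Big\}.$$
*If $\Delta/r^{1+1/\zeta}\to\infty$, then $\mathcal E_m^\star(\Theta_m)\to C_+/(1-C_+)$.*

*In particular, when $\zeta$ is not an even integer, an asymptotically optimal rule on $\Theta_m$ exists if and only if*
$$\log_+(\lambda_m/s_m)=o\big((\log m)^{1-1/\zeta^2}\big).$$

Theorem 4.1 is proved in Section 6.3. It shows that the range of FDR thresholding can be extended, but only by a factor $m^{o(1)}$. For $r\log\log m\le\Delta=o(r^{1+1/\zeta})$, it gives the exact order of the minimax relative excess risk. Once $\Delta\gg r^{1+1/\zeta}$, no rule is asymptotically better in the worst case than the one that ignores the data.

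### 4.2. Location models with an even shape

We say that a class $\Theta$ has *critical exponent* $\ell_c$ if the following holds for $\lambda=m^\ell$ with $0\le\ell<\beta_-$:

- if $\ell<\ell_c$, then $\sup_\Theta\mathcal E_m(\hat t^{\rm LB})=O(1/r)$;
- if $\ell>\ell_c$, then $\mathcal E_m^\star(\Theta)\to C_+/(1-C_+)$.

By Theorem 4.1, $\Theta_m$ has critical exponent $1-\beta_+$ when $\zeta$ is not an even integer. For even $\zeta$, put
$$\kappa=\Big(\sin\frac{\pi}{2\zeta-2}\Big)^{1-\zeta},\qquad w_\beta(\xi)=\frac{\min\{(\xi_+)^\zeta,\beta\}+1-2\beta}{2}.$$
For instance, $\kappa=1$ for $\zeta=2$ and $\kappa=8$ for $\zeta=4$. Let $\mathcal U_\beta$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u(\xi+i\eta)\le\kappa\eta^\zeta\quad\text{and}\quad u(\xi)\le-w_\beta(\xi)\qquad\text{for all }\xi,\eta\in\mathbb R .$$
Let $U_\beta$ be their pointwise supremum. On $\mathbb R$ it is nonpositive. It is also nonincreasing there, because $u(\cdot+t)\in\mathcal U_\beta$ whenever $u\in\mathcal U_\beta$ and $t\ge0$. Define
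$$a_*(\beta)=\inf\{a>0:U_\beta(a)<0\}.$$
Since $U_\beta\le-w_\beta$, we have $a_*(\beta)^\zeta\le(2\beta-1)_+$.

**Theorem 4.2.** *In the location model with $\zeta$ an even integer, $\Theta_m$ has critical exponent*
$$\ell_c=\inf_{\beta_-\le\beta\le\beta_+}\{\beta-a_*(\beta)^\zeta\}.$$
*If $\beta_-+\beta_+>1$, then $\ell_c>1-\beta_+$.*

Theorem 4.2 is proved in Section 6.4. The condition $\beta_-+\beta_+>1$ only says that (W) allows exponents above $1-\beta_+$. Theorems 3.1, 4.1 and 4.2 together give the following dichotomy.

**Corollary 4.3.** *Consider the location model on $\Theta_m$, with $\beta_-+\beta_+>1$. There is a weight $m^\ell$, $0\le\ell<\beta_-$, for which some rule is asymptotically optimal but FDR thresholding is not at any deterministic level, if and only if $\zeta$ is an even integer.*

### 4.3. Equal shifts and scale models

Recall the detection boundary of [12, 8]. It is $\rho_*(\beta)=0$ for $\beta\le1/2$, and
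$$\rho_*(\beta)=\begin{cases}(2^{1/(\zeta-1)}-1)^{\zeta-1}(\beta-\frac12),&\frac12<\beta\le1-2^{-\zeta/(\zeta-1)},\\[2pt] (1-(1-\beta)^{1/\zeta})^\zeta,&1-2^{-\zeta/(\zeta-1)}<\beta<1.\end{cases}$$

**Theorem 4.4.** *(i) In the location model with any $\zeta>1$, the class $\Theta_m^=$ has critical exponent $\min_{\beta_-\le\beta\le\beta_+}\{\beta-\rho_*(\beta)\}$.*

*(ii) In the scale model with any $\zeta\ge1$, we have $\sup_{\Theta_m}\mathcal E_m(\hat t^{\rm LB})=O(1/\log m)$ for every weight satisfying (W).*

Theorem 4.4 is proved in Section 6.5. For $\zeta=2$, the estimation result behind (i) is due to Cai, Jin and Low [5]. Our proof uses their idea of comparing two tail probabilities.

## 5. Discussion

### 5.1. The role of the shape parameter

When $\lambda=m^\ell$ and $\varepsilon=m^{-\beta}$, the relevant signals in the location model lie near or above $(\zeta\rho\log m)^{1/\zeta}$, where $\rho=\beta-\ell$. The condition $\ell<1-\beta$ is then the Meinshausen–Rice condition $\rho>2\beta-1$. Below this line, the signals near the threshold are outnumbered by the fluctuations of the nulls. Their number must be inferred from observations further out in the tail.

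For equal effects, the parametric form makes this extrapolation possible. For scale mixtures and for even $\zeta$, analytic continuation does. For the other values of $\zeta$, the singularity of $d$ at the origin allows a vanishing perturbation of the effect distribution to cancel the entire tail of a cluster of signals (Lemma 6.3). The limit of FDR thresholding is then, up to a factor $m^{o(1)}$, a limit of the problem itself.

### 5.2. Limitations

The results are asymptotic and are not uniform in $\zeta$. Theorems 4.2 and 4.4(i) do not cover $\ell=\ell_c$, and we have no closed form for $a_*$. We do not claim that the rate $1/r$ is the best possible below the critical weight. The case $\beta_+=1$ and the Laplace location model are not treated.

## 6. Proofs

We write $\|\cdot\|$ for the total variation norm.

### 6.1. Tools for the lower bounds

**Lemma 6.1.** *Let $(\varepsilon,Q)$ and $(\tilde\varepsilon,\tilde Q)$ belong to $\Theta\subset\Theta_m$, and let $P$ and $\tilde P$ be the corresponding laws of the sample. For every $\omega\ge0$,*
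$$\mathcal E_m^\star(\Theta)\ge\frac{F(t_0)-F(e^{-\omega}t_0)}{1-C}-K\Big(\frac1r+\|P-\tilde P\|+re^\omega\frac{\tilde\varepsilon}{\varepsilon}\Big),$$
*where $F$, $t_0$ and $C$ refer to $(\varepsilon,Q)$.*

*Proof.* Either risk of a rule is the risk of a randomized test $\psi(X;Y)$, where $Y$ is a sample of size at most $m$ that is independent of $(X,H)$. For the transductive risk, $\psi$ is obtained by inserting $X$ at a uniformly chosen position in a sample $Y$ of size $m-1$ and applying the rule.

Suppose that the risk at $(\tilde\varepsilon,\tilde Q)$ exceeds $\lambda\tilde\varepsilon/(1-C_+)$. The relative excess risk there is then at least $C_+/(1-C_+)$, and the bound holds for this rule by Lemma 2.1(ii).

Otherwise, the size $T(Y)=\int\psi(x;Y)d(x)\,dx$ has mean at most $K\lambda\tilde\varepsilon$ under $\tilde P$. Markov's inequality gives
$$P(T>e^{-\omega}t_0)\le\|P-\tilde P\|+Kre^\omega\tilde\varepsilon/\varepsilon .$$
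By the Neyman–Pearson lemma, a test of size at most $t$ has power at most $F(t)$. So the risk at $(\varepsilon,Q)$ is at least $\lambda\varepsilon\{1-F(e^{-\omega}t_0)-P(T>e^{-\omega}t_0)\}$. Lemma 2.1(ii) completes the proof. ∎

In the location model, the first term is bounded as follows. Let $Q_0$ be a probability on $\mathbb R$, let $Q_0^\mu$ be its translate by $\mu$, and let $S$ be the upper-tail function of $d*Q_0$. Put $x_0=\overline D^{-1}(t_0)\le b$. By (1), $d/\overline D\le Kr$ on $[0,2b]$. Hence, for $0\le\omega\le\log m$,
$$F(t_0)-F(e^{-\omega}t_0)\ge S(x_0-\mu)-S(x_0-\mu+c\omega/r)-2\|Q-Q_0^\mu\|.\tag{3}$$

**Lemma 6.2.** *In the location model, fix $Q_0$ and $C_0\in(C_-,C_+)$. Let $\rho\to0$ and $\varepsilon_0=o(m^{-\beta_-})$ satisfy $\varepsilon_0\rho\ge m^{-\beta_+}$. Put*
$$\mu=\overline D^{-1}(\lambda\varepsilon_0/r)-S^{-1}(C_0).\tag{4}$$
*Let $N$ be a signed measure on $(0,\infty)$ with $\|N-Q_0^\mu\|=o(\rho)$. Then there are two pairs in $\Theta_m$ such that $C\to C_0$, $x_0-\mu\to S^{-1}(C_0)$, $\|Q-Q_0^\mu\|\le K\rho$, $\tilde\varepsilon/\varepsilon\le K\rho$, and*
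$$\|P-\tilde P\|^2\le Km\varepsilon_0^2\Big(1+\int_0^\infty\frac{(d*N)(x)^2}{d(x)+\varepsilon_0\rho/(1+x^2)}\,dx\Big).\tag{5}$$

*Proof.* Let $B$ put mass $C_0$ at the point $m$ and spread mass $1-C_0$ according to the half-Cauchy law. Define the two pairs by
$$\varepsilon Q=\varepsilon_0(N^++\rho B),\qquad \tilde\varepsilon\tilde Q=\varepsilon_0(N^-+\rho B).$$
Since $\|N^-\|=o(\rho)$, we have $\varepsilon\sim\varepsilon_0$ and $\varepsilon_0\rho\le\tilde\varepsilon\le2\varepsilon_0\rho$. Also $\|Q-Q_0^\mu\|\le K\rho$ and $\|\tilde Q-B\|\to0$. By (1) and (4), $x_0-\mu\to S^{-1}(C_0)$. Lemma 2.1(ii) shows that both Bayes powers tend to $C_0$, so both pairs lie in $\Theta_m$.

The two marginal densities differ by $\varepsilon_0\{d*N-N(0,\infty)\,d\}$. The second is at least $d/2$ everywhere, and at least $c\varepsilon_0\rho/(1+x^2)$ for $x\ge0$. For $x<0$, we have $|d*N|\le\|N\|\,d$. Finally, $\|P-\tilde P\|^2$ is at most $4m$ times the squared Hellinger distance between the marginals, which is bounded by their $\chi^2$ divergence. This gives (5). ∎

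### 6.2. Proof of Theorem 3.1

Let $\alpha=1/(1+q)$ be any level, and put $\bar q=q\wedge1$. On $\Omega$, any $t$ with $\widehat G(t)\ge t/\alpha$ satisfies
$$(1+q)t\le(\sqrt{t+\varepsilon}+v)^2\le(1+\bar q/2)(t+\varepsilon)+3v^2/\bar q .$$
Since $\alpha/m\le\varepsilon/q$, it follows that on $\Omega$,
$$\hat t^{\rm FDR}(\alpha)\le\frac{3\varepsilon}{q}+\frac{6v^2}{q\bar q}.\tag{6}$$

*Part (i).* The choice of $q$ gives $v^2=o(\varepsilon\bar q)$. By (6), $\hat t^{\rm FDR}\le4\varepsilon/q\le4t_0$ on $\Omega$.

Let $t_1=C_-\varepsilon/(2q)=e^{-\omega}t_0$, where $\omega=\log(2q\lambda/(C_-r))=o(r)$. Lemma 2.1 gives $F(t_1)\ge C_--o(1)$. On $\Omega$,
$$\widehat G(t_1)-t_1\ge\varepsilon\{F(t_1)-t_1\}-2v\sqrt{t_1+\varepsilon}\ge\varepsilon\{C_--o(1)\}\ge qt_1 .$$
Hence $\hat t^{\rm FDR}\ge t_1$, and Lemma 2.1(iii) applies.

*Part (ii).* It suffices to treat $\Theta_m^=$. By Lemma 2.1(ii), this class contains a pair with any given $\varepsilon\in[m^{-\beta_+},m^{-\beta_-}]$. Note also that $\lambda>s$ and (W) imply $\beta_+>1/2$.

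Take $\varepsilon=m^{-\beta_+}$ and $k=\lceil24\lambda s\rceil$, so that $k\to\infty$ and $k=o(m)$. Suppose that $q+\varepsilon\le k^{-1/2}$. The number of null $p$-values below $\alpha k/m$ is binomial with mean in $[k-\sqrt k,k]$. By the central limit theorem, it is at least $k$ with probability at least $1/7$. On that event, $\hat t^{\rm FDR}\ge\alpha k/m$ and at least $k$ nulls are rejected. Both risks are then at least $k/(8m)\ge3\lambda\varepsilon$, so $\mathcal E_m\ge2$.

We may therefore assume $q+m^{-\beta_+}>k^{-1/2}$. As $km^{-2\beta_+}\to0$, this gives $\bar q\ge c(\lambda s)^{-1/2}$. Now take $\varepsilon=m^{-\beta_-}$. By (6), on $\Omega$,
$$\hat t^{\rm FDR}\le K\lambda\varepsilon\{e^{-\Delta/2}+m^{\beta_--\beta_+}(\log m)^2\}\le e^{-\omega}t_0,\qquad\omega=c\min\{\Delta,r\}.$$
Both risks are thus at least $\lambda\varepsilon\{1-F(e^{-\omega}t_0)\}-\lambda m^{-2}$.

In the location model, (3) with $Q_0$ the point mass at zero gives $F(t_0)-F(e^{-\omega}t_0)\ge c\omega/r$, because $F(t_0)$ stays away from 0 and 1. The same bound holds in the scale model. There, by (1), passing from $t_0$ to $e^{-\omega}t_0$ multiplies the threshold on $|X|$ by at least $1+c\omega/r$. Since $\omega\to\infty$, Lemma 2.1(ii) yields $\mathcal E_m\ge c\omega/r$. ∎

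### 6.3. Proof of Theorem 4.1

#### 6.3.1. The upper bound

Since $F(t_0)\ge C_--o(1)$, we have $Q([x_0-K,\infty))\ge C_-/2$. Let $A\ge1$ and $t=\overline D(x_0+A)$. By (1) and $x_0\ge cb$, there is $c_1>0$ such that
$$F(t)\ge\tfrac12C_-\overline D(A+K)\ge e^{-KA^\zeta},\qquad t\le\lambda\varepsilon e^{-c_1rA}.$$
Choose $A=1+\Delta/(c_1r)$. For any competitor, (2) gives
$$|J(t)|\le4(\log m)\{e^{\Delta/2-c_1rA/2}+s^{-1/2}\}\le e^{-c_1r/3}.$$
By assumption $A^\zeta=o(r)$, so $t+|J(t)|\le F(t)/2$. Thus $\tilde\varepsilon/\varepsilon\ge\frac12e^{-KA^\zeta}$, and Corollary 2.3 proves (i).

#### 6.3.2. Cancelling a tail

Let $\hat d$ be the Fourier transform of $d$. We use Pólya's formula [16],
$$\lim_{y\to\infty}y^{1+\zeta}\int_0^\infty e^{-x^\zeta}\cos(xy)\,dx=\Gamma(1+\zeta)\sin(\pi\zeta/2).$$
If $\zeta$ is not an even integer, it gives $|\hat d(y)|\ge c|y|^{-1-\zeta}$ for large real $|y|$. As $\hat d$ is entire, it then has finitely many real zeros, each of finite multiplicity.

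**Lemma 6.3.** *Suppose that $\zeta>1$ is not an even integer. For every large $A$, there is a real function $\nu$ with $\int|\nu|\le e^{-A^\zeta/(2\zeta)}$ and*
$$|d+d*\nu|\le K\,\mathbf 1_{[-2A,2A]} .$$

*Proof.* Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. The function $k=d\,\{1-\chi(\cdot/A)\}$ vanishes near the origin, so it belongs to the Schwartz class. Each of its Schwartz seminorms is at most a polynomial in $A$ times $e^{-A^\zeta/\zeta}$.

For a real Schwartz function $\varphi$, consider the requirement that $\hat\varphi$ vanish at each real zero of $\hat d$ to at least the same order. It amounts to finitely many linearly independent real conditions $\Lambda_j(\varphi)=0$. Each $\Lambda_j$ is integration against a real analytic function. The $\Lambda_j$ therefore remain independent on $C_c^\infty(-1,1)$, and this space contains real functions $\varphi_j$ with $\Lambda_i(\varphi_j)=\mathbf 1\{i=j\}$.

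Put $k_1=k-\sum_j\Lambda_j(k)\varphi_j$. Then $\hat k_1/\hat d$ is a Schwartz function, and each of its seminorms is bounded by a constant times a sum of finitely many seminorms of $k$. Near the zeros of $\hat d$, this follows from Taylor's formula. Elsewhere, it follows from the polynomial lower bound on $|\hat d|$ and the boundedness of the derivatives of $\hat d$.

Define $\nu$ by $\hat\nu=-\hat k_1/\hat d$. It is real and satisfies the stated $L^1$ bound for large $A$. Moreover,
$$d+d*\nu=d-k_1=d\,\chi(\cdot/A)+\sum_j\Lambda_j(k)\varphi_j ,$$
which is bounded by $K$ and supported in $[-2A,2A]$. ∎

#### 6.3.3. The lower bound

Fix $M\ge1$, $C_0\in(C_-,C_+)$ and a small constant $c_2>0$. Set
$$A=\min\{c_2\Delta/r,\ Mr^{1/\zeta}\},\qquad\omega=\frac{A^\zeta}{8\zeta},\qquad\rho=e^{-2\omega},\qquad\varepsilon_0=m^{-\beta_+}/\rho .$$
Since $A\ge c_2\log\log m$ and $\zeta>1$, we have $e^{-\omega}=o(r^{-2})$. Also $\varepsilon_0=m^{-\beta_++o(1)}$, and $\beta_+>1/2$ because $\lambda>s$.

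Let $Q_0$ be the point mass at zero, define $\mu$ by (4), and take $\nu$ from Lemma 6.3. Let $N$ be the restriction to $(0,\infty)$ of $Q_0^\mu+\nu(\theta-\mu)\,d\theta$. Then $\|N-Q_0^\mu\|\le\rho^2$. For $x\ge0\ge\theta$ we have $d(x-\theta)\le d(x)$, so
$$|d*N(x)|\le K\,\mathbf 1\{|x-\mu|\le2A\}+d(x),\qquad x\ge0 .$$
By (1), $d(\mu+2A)\ge(\lambda\varepsilon_0/r)e^{-KrA}$. Since $m\varepsilon_0=s/\rho$, (5) gives
$$\|P-\tilde P\|^2\le Km\varepsilon_0^2+KrA\exp\{-\Delta+2\omega+KrA\}\le m^{-c}+e^{-\Delta/2}.$$
In the last step we used $\omega=o(rA)$ and $rA\le c_2\Delta$, with $c_2$ small enough. All the error terms in Lemma 6.1 and (3) are thus $O(1/r)$. With $y=x_0-\mu\to\overline D^{-1}(C_0)$, we obtain
$$\mathcal E_m^\star(\Theta_m)\ge\frac{\overline D(y)-\overline D(y+cA^\zeta/r)}{1-C}-\frac Kr ,$$
where $c$ does not depend on $M$.

As $A\to\infty$, the choice $M=1$ gives the first claim of (ii). If $\Delta/r^{1+1/\zeta}\to\infty$, then $A^\zeta/r=M^\zeta$ for large $m$. Let $m\to\infty$, then $M\to\infty$, and finally $C_0\uparrow C_+$. The resulting lower bound $C_+/(1-C_+)$ is matched by $\hat h\equiv0$. ∎

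### 6.4. Proof of Theorem 4.2

In this section $\zeta$ is even, so $d$ is entire. We write $z=\xi+i\eta$ and $\vartheta=\pi/(2\zeta-2)$. We have
$$-\operatorname{Re}z^\zeta\le\kappa\eta^\zeta,\qquad-\operatorname{Re}z^\zeta\le K\eta^\zeta-\xi^\zeta/2 .\tag{7}$$
The second bound follows from Young's inequality. For the first, fix $\eta>0$. The critical points in $\xi$ are those where $\arg z$ is an odd multiple of $\vartheta$, and there $|\operatorname{Re}z^\zeta|=\eta^\zeta(\sin\arg z)^{1-\zeta}$. The maximum of $-\operatorname{Re}z^\zeta$ is therefore $\kappa\eta^\zeta$, attained exactly when $\arg z\in\{\vartheta,\pi-\vartheta\}$.

#### 6.4.1. The upper bound

Let $\ell<\ell_c$. By Corollary 2.3, it suffices to show that $\liminf\tilde\varepsilon/\varepsilon\ge C_-$ for every sequence of pairs in $\Theta_m$ and of competitors. Passing to a subsequence, assume $\varepsilon=m^{-\beta+o(1)}$. The function
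$$\mathcal J(x)=J(\overline D(x))=\int\{\overline D(x-\theta)-\overline D(x)\}\,d\big(Q-(\tilde\varepsilon/\varepsilon)\tilde Q\big)(\theta)$$
extends to an entire function. Fix $\delta>0$. We have $|\overline D(x+iy)|\le\int|d(t+iy)|\,dt$, so a convex combination of the two bounds in (7) gives
$$|\mathcal J(bz)|\le K_\delta\,m^{(1+\delta)\kappa\eta^\zeta}.$$
On the real axis, (1) and (2) give $|\mathcal J(b\xi)|\le m^{-w_\beta(\xi)+o(1)}$ uniformly in $\xi$. Unless $\mathcal J\equiv0$, the function
$$z\mapsto\frac{\log|\mathcal J(bz)|}{(1+\delta)\log m}-\delta$$
therefore belongs to $\mathcal U_\beta$ for large $m$. Here we used $|w_\beta|\le1/2$.

Choose $a$ with $a_*(\beta)<a<(\beta-\ell)^{1/\zeta}$, and then $\delta<-U_\beta(a)$. It follows that $\mathcal J(ab)\to0$. The point $t=\overline D(ab)$ tends to zero and exceeds $t_0$. By (2) and Lemma 2.1(ii), $\tilde\varepsilon/\varepsilon\ge C_--o(1)$.

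#### 6.4.2. The strict inequality

Let $\beta>1/2$ and $\xi>\xi_1=(2\beta-1)^{1/\zeta}$, and put $R=(w_\beta(\xi)/\kappa)^{1/\zeta}$. Consider the disc of centre $\xi$ and radius $R$, slit along $[\xi,\xi+R)$. Each $u\in\mathcal U_\beta$ is at most $w_\beta(\xi)$ on the circle and at most $-w_\beta(\xi)$ on the slit.

A square root maps this domain onto a half-disc. The harmonic measure of the circle at $\xi-R/8$ is therefore $(4/\pi)\arctan(8^{-1/2})<1/2$. Hence
$$U_\beta\Big(\xi-\tfrac18(w_\beta(\xi)/\kappa)^{1/\zeta}\Big)<0 .$$
Since $w_\beta$ has a simple zero at $\xi_1$ and $\zeta>1$, the argument of $U_\beta$ is smaller than $\xi_1$ when $\xi$ is close to $\xi_1$. For fixed $\xi$, this argument is continuous in $\beta$.

So $\beta-a_*(\beta)^\zeta\ge1-\beta_++c$ in a neighbourhood of $\beta_+$. Outside that neighbourhood, the same conclusion follows from $\beta-a_*(\beta)^\zeta\ge\min\{\beta,1-\beta\}$ and $\beta_->1-\beta_+$.

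#### 6.4.3. Deconvolution

For even $\zeta\ge4$, the function $\hat d$ has infinitely many real zeros [16]. We avoid them by allowing the solution to grow exponentially on the left.

**Lemma 6.4.** *There is $\gamma>0$ with the following property. Let $0<\kappa'<\kappa$ and $c'>0$. Let $V$ be entire and real on $\mathbb R$, with $|V(x+iy)|\le\exp\{(\kappa'y^\zeta-c'x^\zeta)/\zeta\}$. Then $V=d*\nu$ on $\mathbb R$ for a real function $\nu$ with $|\nu(\theta)|\le Ke^{-\gamma\theta}$, where $K$ depends only on $\zeta$, $\kappa'$ and $c'$.*

*Proof.* Write $\mathcal L\varphi(t)=\int e^{(\gamma+it)x}\varphi(x)\,dx$ and $\zeta'=\zeta/(\zeta-1)$. The Laplace transform of $d$ has at most countably many zeros, so we can choose $\gamma>0$ such that $\mathcal Ld(t)\ne0$ for all real $t$. We claim that
$$|\mathcal Ld(t)|\ge c\exp\{-\kappa^{-1/(\zeta-1)}|t|^{\zeta'}/\zeta'\}.\tag{8}$$
This is immediate for $\zeta=2$. For $\zeta\ge4$, by symmetry and continuity it suffices to consider $t\to+\infty$. Put $R=t^{1/(\zeta-1)}$ and $p(z)=iz-z^\zeta/\zeta$. Shifting the contour gives
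$$\mathcal Ld(t)=L_\zeta^{-1}R\int_{\operatorname{Im}z=\sin\vartheta}\exp\{\gamma Rz+R^\zeta p(z)\}\,dz .$$
By (7), the maximum of $\operatorname{Re}p$ on this line is $-(\sin\vartheta)/\zeta'$. It is attained only at $z_+=e^{i\vartheta}$ and $z_-=-e^{-i\vartheta}$. At these points $p'=0$ and $\operatorname{Re}p''=-(\zeta-1)\sin\vartheta<0$. Thus $\operatorname{Re}p(z)\le\operatorname{Re}p(z_\pm)-c|z-z_\pm|^2$ on the half-line $\pm\operatorname{Re}z\ge0$.

On the right half-line, substitute $z=z_++R^{-\zeta/2}y$. Since $R^{1-\zeta/2}\to0$, dominated convergence shows that its contribution is
$$(c_++o(1))\,R^{1-\zeta/2}\exp\{\gamma Rz_++R^\zeta p(z_+)\},\qquad c_+\ne0 .$$
On the left half-line $|e^{\gamma Rz}|\le1$, so its contribution is smaller by a factor $O(e^{-\gamma R\cos\vartheta})$. As $\sin\vartheta=\kappa^{-1/(\zeta-1)}$, this proves (8).

Shifting the contour in $\mathcal LV$ gives
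$$|\mathcal LV(t)|\le K\inf_{y\ge0}e^{\kappa'y^\zeta/\zeta-|t|y}=K\exp\{-(\kappa')^{-1/(\zeta-1)}|t|^{\zeta'}/\zeta'\}.$$
Hence $\mathcal LV/\mathcal Ld$ has $L^1$ norm at most $K$. Define $e^{\gamma\theta}\nu(\theta)$ as its inverse Fourier transform, which is real and bounded by $K$. Fubini's theorem and Fourier inversion give $d*\nu=V$. ∎

#### 6.4.4. A subharmonic weight

**Lemma 6.5.** *Let $\ell_c<\ell<\beta_-$. There are $\beta_1\in(\beta_-,\beta_+)$, with $\beta_1>1/2$, and $\delta_0\in(0,1)$ such that the following holds for $a=(\beta_1-\ell)^{1/\zeta}$ and $w=w_{\beta_1}$. For every $\delta>0$, there is a subharmonic function $u$ with*
$$u\le\kappa\eta^\zeta\ \text{on }\mathbb C,\qquad u\le-w-\delta_0\ \text{on }\mathbb R,\qquad u\ge-\delta\ \text{on }\{|z-a|\le\delta_0\}.$$
*Moreover, $u(\xi+i\eta)\le-w(\xi)-\delta_0+o(1)$ as $\eta\to0$, uniformly in $\xi$.*

*Proof.* Choose $\beta\in[\beta_-,\beta_+]$ and $a',a''$ with $(\beta-\ell)^{1/\zeta}<a''<a'<a_*(\beta)$. Then $\beta>1/2$ and $U_\beta(a')=0$. Take $k>1$ so close to 1 that the map $T(z)=a'+(z-a'')/k$ satisfies $T(\xi)>\xi$ for $\xi\le1$.

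The function $k^\zeta\{w_\beta(T(\xi))\}_+-w_\beta(\xi)$ is continuous and is constant near $\pm\infty$. It is positive everywhere, as one sees by treating separately the cases $w_\beta(\xi)<0$, $w_\beta(\xi)=0$ and $w_\beta(\xi)>0$. So it is bounded below by some $2\delta_0>0$. Choose $\beta_1\in(\beta_-\vee\frac12,\beta_+)$ so close to $\beta$ that $|w-w_\beta|\le\delta_0$ and $a<a''$. Then decrease $\delta_0$, if needed, so that $a+\delta_0\le a''$.

Take $u_0\in\mathcal U_\beta$ with $u_0(a')\ge-\delta k^{-\zeta}$. The function $u_1=k^\zeta u_0\circ T$ satisfies the two required upper bounds, and $u_1(a'')\ge-\delta$.

We spread this last inequality by reflections. For $|y|\le1$, put
$$u^y(z)=\begin{cases}\max\{u_1(z),u_1(\bar z+2iy)\}&\text{if }y(\eta-y)\ge0,\\ u_1(z)&\text{otherwise.}\end{cases}$$
This function is upper semicontinuous in $(y,z)$. It is subharmonic in $z$ off the line $\eta=y$. It also satisfies the sub-mean inequality on that line, because it equals $u_1$ there and dominates $u_1$ everywhere. It obeys the two upper bounds, since $y(\eta-y)\ge0$ implies $|2y-\eta|\le|\eta|$. Let
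$$u(z)=\sup\{u^y(z+t):|y|\le1,\ 0\le t\le2\}.$$
The supremum of a jointly upper semicontinuous family of subharmonic functions over a compact index set is subharmonic [18, Section 2.4]. The upper bounds persist because $w$ is nondecreasing. For $|z-a|\le\delta_0$, the choice $y=\eta/2$, $t=a''-\xi$ gives $u(z)\ge u_1(a'')\ge-\delta$.

For the last claim, let $W$ be the Poisson extension of $w+\delta_0$ to each half-plane. The maximum principle in the strips $0<\pm\eta<1$, where $u$ is bounded above, gives $u\le(\kappa+2)|\eta|-W$. Since $w$ is bounded and Lipschitz, $W(\xi+i\eta)\to w(\xi)+\delta_0$ uniformly. ∎

#### 6.4.5. The lower bound

We turn $u$ into an entire function by the standard $\bar\partial$ method. For another use of complex analysis to construct Gaussian mixtures, see [17]. We need Hörmander's theorem [11, Theorem 4.4.2] in one variable: if $\phi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\phi}<\infty$, then $\bar\partial k=h$ has a solution with
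$$\int|k|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\phi}.$$

Let $\ell>\ell_c$, and take $\beta_1,\delta_0,a,w$ from Lemma 6.5. Put $\varepsilon_0=m^{-\beta_1}$ and $c_1=\delta_0/8$. Let $Q_0$ have density $\sigma^{-1}d(\cdot/\sigma)$. Fix $C_0\in(C_-,C_+)$ and define $\mu$ by (4), so that $a_m=\mu/b\to a$. By (7),
$$|(d*Q_0)(x+iy)|\le K_\sigma\exp\{(K\sigma^{-\zeta}y^\zeta-c_\sigma x^\zeta)/\zeta\}.$$
Choose $\sigma$ large and then $c_2\in(0,1)$ small. The function $E_0(z)=(d*Q_0)(bz-\mu)$ then satisfies
$$|E_0(z)|\le Km^{c_1\kappa\eta^\zeta-2c_2|z-a_m|^\zeta}.\tag{9}$$
Take $u$ from Lemma 6.5 with $\delta=c_2(\delta_0/3)^\zeta/2\le\delta_0/8$, and define
$$\Phi(z)=(1-2c_1)u(z)+c_1\kappa\eta^\zeta-c_2\operatorname{Re}(z-a_m)^\zeta,$$
$$\Psi(z)=(1-c_1/2)\kappa\eta^\zeta-c_2(\xi-a_m)^\zeta/2 .$$
The function $\Phi$ is subharmonic. By (7), $\Phi\le\Psi$ if $c_2$ was chosen small enough.

Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to 1 on $\{|z-a|\le\delta_0/2\}$ and supported in $\{|z-a|\le\delta_0\}$. From (9) and the lower bound on $u$,
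$$|\chi E_0|\le Km^{\Phi+\delta},\qquad|E_0\,\bar\partial\chi|\le Km^{\Phi-\delta},\qquad|(1-\chi)E_0|\le Km^{\Psi-\delta}.\tag{10}$$
Hörmander's theorem with $\phi=2\Phi\log m$ gives a solution of $\bar\partial k=E_0\,\bar\partial\chi$ with
$$\int|k|^2m^{-2\Phi}(1+|z|^2)^{-2}\le Km^{-2\delta}.\tag{11}$$
The function $E=\chi E_0-k$ is entire.

Let $D_z$ be the disc centred at $z$ with a small radius that does not depend on $m$. If this radius is small enough, then for all $z\in\mathbb C$ and $\xi\in\mathbb R$,
$$\sup_{D_z}\Psi\le(1-c_1/4)\kappa\eta^\zeta-c_2(\xi-a_m)^\zeta/4+\delta/2,$$
$$\sup_{D_\xi}\Phi\le-w(\xi)-\delta_0/4-c_2(\xi-a_m)^\zeta/4 .$$
The second bound uses (7) and the last claim of Lemma 6.5.

Apply the mean value property on these discs to $E-E_0=(\chi-1)E_0-k$ and to $E$. By (10), (11) and the Cauchy–Schwarz inequality,
$$|E-E_0|(z)\le Km^{-\delta/2+(1-c_1/8)\kappa\eta^\zeta-c_2(\xi-a_m)^\zeta/8},\qquad|E(\xi)|\le\frac{Km^{-w(\xi)-\delta_0/8}}{1+\xi^2}.\tag{12}$$
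Here the polynomial factors in $z$ were absorbed into the exponents. Replacing $E(z)$ by $\{E(z)+\overline{E(\bar z)}\}/2$ preserves (12), so we may assume that $E$ is real on $\mathbb R$.

Apply Lemma 6.4 to a multiple of $x\mapsto(E-E_0)((x+\mu)/b)$, and translate back by $\mu=o(\log m)$. This gives a real function $\nu$ with
$$E(x/b)=(d*Q_0^\mu)(x)+(d*\nu)(x),\qquad|\nu(\theta)|\le m^{-\delta/3}e^{-\gamma\theta}.$$
Let $N$ be the restriction of $Q_0^\mu+\nu(\theta)\,d\theta$ to $(0,\infty)$. For $x\ge0\ge\theta$ we have $d(x-\theta)\le d(x)e^{-\theta^\zeta/\zeta}$. Hence
$$|d*N(x)|\le|E(x/b)|+Kd(x),\qquad x\ge0 .$$
Take $\rho=m^{-c_3}$ with $0<c_3<\min\{\delta/3,\ \beta_+-\beta_1,\ (a/\sigma)^\zeta\}$. Then $\|N-Q_0^\mu\|=o(\rho)$, and Lemma 6.2 applies.

At $x=b\xi$, the denominator in (5) is at least $m^{-\min\{\xi^\zeta,\beta_1\}-c_3+o(1)}/(1+\xi^2)$. By (12) and the definition of $w$,
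$$\|P-\tilde P\|^2\le Km^{1-2\beta_1}+m^{c_3-\delta_0/4+o(1)}\longrightarrow0 .$$
Use Lemma 6.1 and (3) with $\omega=(c_3/2)\log m$. Since $\omega/r\to\infty$, we get $\liminf\mathcal E_m^\star(\Theta_m)\ge C_0/(1-C_0)$. Letting $C_0\uparrow C_+$ completes the proof. ∎

### 6.5. Proof of Theorem 4.4

*Part (i).* Consider pairs in $\Theta_m^=$ with shift $\mu$ and $\varepsilon=m^{-\beta+o(1)}$. By Lemma 2.1(ii), $\mu=x_0+O(1)$, so $\mu/b\to a=(\beta-\ell)^{1/\zeta}$. Put
$$\varphi(\xi)=\frac{\xi^\zeta+1-2\beta}{2}-|\xi-a|^\zeta .$$
Its maximum on $[0,1]$ is attained at $\min\{1,a/(1-2^{-1/(\zeta-1)})\}$ and has the sign of $a^\zeta-\rho_*(\beta)$.

Suppose that $\ell$ is below the stated exponent. Choose $\xi\in(a,1)$ with $\varphi(\xi)>0$, and let $x=b\xi$. For $y\in\{x,x+1\}$, the quantity $\varepsilon\overline D(y-\mu)$ exceeds each of $v\overline D(y)^{1/2}$, $v^2$ and $\varepsilon\overline D(y)$ by a positive power of $m$. A competitor satisfies $|G-\tilde G|\le4v\sqrt G+4v^2$. Therefore
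$$\tilde\varepsilon\int\overline D(y-\theta)\,d\tilde Q(\theta)=\varepsilon\overline D(y-\mu)\{1+O(m^{-c})\},\qquad y\in\{x,x+1\}.\tag{13}$$
The function $F_1(t)=\overline D(\overline D^{-1}(t)-1)$ is increasing and concave, with $F_1(0)=0$. Put $t=\overline D(x+1-\mu)$, and suppose that $\tilde\varepsilon\le\varepsilon/2$. Jensen's inequality for the sub-probability $(2\tilde\varepsilon/\varepsilon)\tilde Q$, together with (13), gives
$$2F_1(t)-F_1(2t)\le Km^{-c}F_1(t)\le t\,m^{-c+o(1)}.$$
On the other hand, $\log F_1'(\overline D(y))=\{y^\zeta-(y-1)^\zeta\}/\zeta$ is positive and has derivative at least $c/b$ on $[2,2b]$. By (1), $\overline D^{-1}(t/2)-\overline D^{-1}(t)\ge c/r$. Hence
$$2F_1(t)-F_1(2t)\ge\frac t2\{F_1'(t/2)-F_1'(t)\}\ge\frac{ct}{br},$$
a contradiction. So $\tilde\varepsilon>\varepsilon/2$ for large $m$. This holds uniformly over $\Theta_m^=$ by a subsequence argument, and Corollary 2.3 applies.

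Suppose now that $\ell$ is above the stated exponent. By continuity, $\max_{[0,1]}\varphi<0$ for two values $\beta_1<\beta_2$ of $\beta$ in $[\beta_-,\beta_+]$, both larger than $1/2$. For each, take $\varepsilon=m^{-\beta}$ and a shift whose Bayes power tends to $C_0\in(C_-,C_+)$. The squared Hellinger distance between the marginal density and $d$, multiplied by $m$, is at most
$$Km\Big\{\varepsilon^2+\varepsilon^2\int_0^b\frac{d(x-\mu)^2}{d(x)}\,dx+\varepsilon\overline D(b-\mu)\Big\}\le Km^{1-2\beta}+m^{2\max\varphi+o(1)}+m^{\varphi(1)+o(1)} .$$
This tends to zero, as in [12, 8], and so does the distance between the two laws of the sample. Apply Lemma 6.1 and (3) with $\omega=\frac12(\beta_2-\beta_1)\log m$, and let $C_0\uparrow C_+$.

*Part (ii).* For a competitor and $x>0$, put
$$\mathcal J(x)=J(2\overline D(x))=2\int\{\overline D(x/\sigma)-\overline D(x)\}\,d\big(Q-(\tilde\varepsilon/\varepsilon)\tilde Q\big)(\sigma).$$
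On the sector $\Sigma=\{|\arg z|<1/\zeta\}$, we have $\operatorname{Re}z^\zeta\ge|z|^\zeta\cos1$. Integrating along rays shows that $\overline D$ extends to a bounded analytic function on $\Sigma$. So does $\mathcal J$, with a bound that depends only on $\zeta$.

By (1) and (2), $|\mathcal J|\le K(\log m)/\sqrt s$ on $[b,\infty)$. Fix $a\in(0,1)$ with $a^\zeta<c_0$. Let $h>0$ be the harmonic measure at $a$ of the slit in $\Sigma\setminus[1,\infty)$. The two-constants theorem [18, Section 4.3], applied to $z\mapsto\mathcal J(bz)$, gives
$$|\mathcal J(ab)|\le K\{(\log m)/\sqrt s\}^{h}\longrightarrow0 .$$
The point $t=2\overline D(ab)$ tends to zero and exceeds $t_0$ by (W). By (2) and Lemma 2.1(ii), $\tilde\varepsilon/\varepsilon\ge C_--o(1)$ uniformly over $\Theta_m$. Corollary 2.3 completes the proof. ∎
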